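# Continuous Sparse Regression Needs Quadratically Many Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Best subset selection jumps from one set of features to another as the response changes. It is known that these jumps cannot be removed while keeping the same accuracy and the same number of features. We determine how many more features it takes. For every design with $p$ features, we construct a continuous estimator that uses $O(k^2+k^2\log p/\log A)$ of them and whose error is within a factor $A>1$ of the best fit by $k$ features. We then construct designs on which no continuous estimator can do substantially better. The two bounds match up to a constant when $k$ is at most polylogarithmic in $p$, and the exponent $2$ is already optimal when $p$ is polynomial in $k$. We obtain corresponding bounds for Lipschitz estimators, and a width that suffices for training threshold networks continuously.

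## 1 Introduction

Sparse models are popular because they are cheap to evaluate and easy to interpret. However, the procedure that finds the best sparse model is unstable: an arbitrarily small change in the data can replace one model with a very different one [1]. For this reason, continuity in the data is a standard requirement on a variable selection method [2]. In this work, we study how much sparsity must be given up to meet it.

For a simple example, suppose that two sensors record almost the same signal and that we want to predict from only one of them. As the response moves from the first sensor to the second, the best choice switches abruptly. A continuous rule that always uses one sensor has to pass through the zero model, which loses the whole signal. An accurate continuous rule must therefore use both sensors somewhere along the way.

Kainen, Kůrková and Vogt [3] proved that the obstruction is general. Outside of degenerate cases, no continuous map returns a best $k$-term approximation. Their theorem leaves open what happens when the map may return $s>k$ terms and lose a constant factor in the error. For orthogonal features, soft thresholding shows that $s=O(k)$ is enough. For general features, we know of no earlier upper bound below the rank of the design, and of no lower bound that is superlinear in $k$.

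We prove that the answer is quadratic in $k$. A continuous estimator can be forced to move through about $k\log p$ dimensions, and each dimension can cost about $k$ features. Our contributions are the following:

- We construct designs on which every degree of freedom in the fit requires many features (Section 3.2). We show that continuous estimators need quadratically many features on these designs, whatever their running time (Section 3.3).

- We show that, on every design, an ensemble of $O(k\log p)$ sparse models can be made both continuous and accurate (Section 4.1). This identifies the optimal sparsity as $k^2\log p/\log A$, in the ranges stated in Section 4.2.

- We extend both bounds to Lipschitz estimators, and we apply the upper bound to neural networks (Section 4.3).

## 2 Background and Related Work

### 2.1 Best subset selection

A design is a matrix $X\in\mathbb R^{m\times p}$ whose columns are the features. We make no assumption on it. A vector is $k$-sparse if it has at most $k$ nonzero entries, and $|\cdot|$ is the Euclidean norm. For $1\le k\le p$ and a response $y\in\mathbb R^m$, we write

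$$
\Sigma_k=\{X\beta:\beta\text{ is }k\text{-sparse}\},\qquad \sigma_k(y)=\min_{f\in\Sigma_k}|y-f|.
$$

Thus $\Sigma_k$ is a finite union of subspaces, and $\sigma_k(y)$ is the error of best subset selection. We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless marked, and $c,C$ are positive absolute constants that may change from line to line.

### 2.2 Methods that trade sparsity for stability

**Stability of variable selection.** Breiman [1] proposed stabilizing subset selection by averaging many selected models. Xu, Caramanis and Mannor [4] showed that algorithms which discard redundant features cannot be uniformly stable. Foster, Karloff and Thaler [5] showed, under a complexity assumption, that efficient algorithms cannot compete with $\sigma_k$ even with many extra features. These works do not determine the cost of continuity.

**Nonlinear widths.** DeVore, Howard and Micchelli [6] used the Borsuk–Ulam theorem to bound the number of parameters in a continuous approximation scheme; see [7] for applications to neural networks. We use the same topological step. On its own it counts one parameter per feature, which gives a bound of order $k\log p$. Continuous $k$-term schemes are known for wavelet systems [8].

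**Stable encoders and decoders.** Cohen, Dahmen and DeVore [9] studied decoders whose error is comparable to the best $k$-term error. Cohen, DeVore, Petrova and Wojtaszczyk [10] built Lipschitz encoders and decoders from random projections and Lipschitz extensions. We use both tools, but their decoders need not return sparse vectors.

**Other techniques that we use.** Our estimator begins with the $Q$-aggregation objective [11] and measures errors in an atomic norm [12]. Its weights come from a Whitney-type partition of unity, as in [13]. Our hard design uses consistency constraints like those in reductions from label cover [14], together with the unique neighbor property behind expander codes [15].

## 3 Continuous estimators cannot match best subset selection with few features

### 3.1 Continuous estimation model

**Definition 1 (Sparse and accurate estimators).** An estimator for $X$ is a map $\beta:\mathbb R^m\to\mathbb R^p$, and its *fit* is the map $y\mapsto X\beta(y)$. It is *$s$-sparse* if every $\beta(y)$ is $s$-sparse. It is *$A$-accurate* if

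$$
|y-X\beta(y)|\le A\,\sigma_k(y)\qquad\text{for all }y\in\mathbb R^m.
$$

We write $S(k,p,A)$ for the least $s$ such that every design with $p$ features has a continuous, $s$-sparse, $A$-accurate estimator.

Without continuity, the least such $s$ is at most $k$. One could ask for continuous coefficients or only for a continuous fit. Our upper bound gives continuous coefficients and our lower bound assumes only a continuous fit, so both bounds hold under either convention.

### 3.2 Some designs charge many features for each degree of freedom

Fix integers $d,Q\ge1$ and $\ell\ge0$. We set $t=8d$ and $n=d^\ell$, and we call the elements of $\mathcal Z=[Q]^d$ *symbols*. We first need hash functions that have few collisions on every short list of symbols.

**Lemma 1.** *There are maps $h_1,\dots,h_t:\mathcal Z\to[Q]$ with the following property. Every set of at most $\sqrt Q/32$ symbols can be ordered so that each of its symbols $z$ has at least $4d$ indices $j$ with $h_j(z)\ne h_j(z')$ for all later symbols $z'$.*

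We arrange the features in *blocks*, and the blocks in layers $0,\dots,\ell$. The blocks of layer $i$ are the tuples

$$
\alpha=(j_1,\dots,j_i;\ a_{i+1},\dots,a_\ell)\in[t]^i\times[d]^{\ell-i}.
$$

Layer $0$ has $n$ blocks, and there are at most $2t^\ell$ blocks in total. For $i\ge1$, the block $\alpha$ has $d$ parents in layer $i-1$, namely

$$
\alpha^a=(j_1,\dots,j_{i-1};\ a,a_{i+1},\dots,a_\ell),\qquad a\in[d].
$$

There is one coefficient $\beta_{\alpha,z}$ for each block $\alpha$ and symbol $z$. Let $V$ be the space of coefficient vectors that satisfy

$$
\sum_{z:\ z_a=v}\beta_{\alpha,z}=\sum_{z:\ h_{j_i}(z)=v}\beta_{\alpha^a,z}\tag{1}
$$

for every block $\alpha$ in a layer $i\ge1$, every $a\in[d]$, and every $v\in[Q]$.

The space $V$ contains many sparse vectors. Choose any symbol for each block of layer $0$. Then give each block of layer $i\ge1$ the symbol that lists the $h_{j_i}$-values of its parents' symbols. The indicator vector of these choices satisfies (1) and has one nonzero entry per block. We call it a *codeword*.

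The next lemma shows that no small set of features supports many independent directions, even if we allow arbitrary real coefficients and cancellations.

**Lemma 2 (Each dimension costs $n$ features).** *Let $U$ be a set of at most $\sqrt Q/32$ features, and let $V_U$ consist of the vectors in $V$ supported on $U$. Then the restriction of $V_U$ to layer $0$ has dimension at most $|U|/n$.*

### 3.3 Continuous estimators need quadratically many features

We now attach signals to the features of layer $0$ and penalize violations of (1). The codewords approximate every point of a high-dimensional sphere of responses, while Lemma 2 keeps a sparse estimator close to a set of lower dimension.

**Theorem 1.** *Let $r\ge1$ be an integer, let $1<A\le p^{1/16}$, and put $\Delta=k^2\log p/\log A$. Suppose that*

$$
\log p\ge C\,k^{1/r}\log\Delta.\tag{2}
$$

*Then there is a design with $p$ features on which every $s$-sparse estimator with a continuous fit and $s\le2^{-9-8r}\Delta$ satisfies*

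$$
\sup_y\Big(|y-X\beta(y)|-A\,\sigma_k(y)\Big)=\infty.
$$

*In particular, $S(k,p,A)>2^{-9-8r}\Delta$.*

Hence, allowing a fixed additive error does not help. The theorem applies to least squares with any fixed convex penalty, to any fixed number of soft thresholding iterations, and to any continuous network that maps responses to sparse coefficients. The parameter $r$ trades the constant against the number of features in the design.

## 4 Ensembles of sparse models

### 4.1 A small ensemble is continuous and accurate on every design

**Theorem 2.** *For all $1\le k\le p$ and $A>1$,*

$$
S(k,p,A)\le Ck^2\left(1+\frac{\log(ep/k)}{\log A}\right).
$$

The estimator has three stages. First, a convex program replaces $y$ with an average $u$ of $k$-sparse fits. This average is continuous in $y$, but it may use every feature. Second, we project $u$ to a low dimension $K$ and interpolate there between $O(K)$ sparse models. This loses a bounded factor in the error. Third, if $A$ is close to $1$, we correct the remaining error with one more small ensemble. We make no claim that these stages can be computed efficiently.

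### 4.2 Optimality of the ensemble

**Corollary 1.** *Suppose that $1+1/\log p\le A\le p^{1/16}$.*

*i) Fix $\gamma>0$. If $k\le(\log p)^\gamma$ and $p$ is large enough, then*

$$
S(k,p,A)=\Theta_\gamma\!\left(\frac{k^2\log p}{\log A}\right).
$$

*ii) For every $\varepsilon>0$ there is $C_\varepsilon$ such that, whenever $p\ge(2k)^{C_\varepsilon}$,*

$$
c\,\frac{k^{2-\varepsilon}\log p}{\log A}\le S(k,p,A)\le C\,\frac{k^2\log p}{\log A}.
$$

Part i) determines the dependence on all three parameters. Part ii) shows that the exponent $2$ cannot be lowered for designs of polynomial size. We do not determine the exact order of $S$ when $p$ is a given fixed power of $k$.

### 4.3 Relation to other learning problems

**Relation to stable recovery.** Continuity does not limit how quickly the fit changes. We call an estimator *$L$-stable* if its fit is $L$-Lipschitz and reproduces every noiseless response, that is, $X\beta(y)=y$ for all $y\in\Sigma_k$.

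**Theorem 3.**

*i) Every $L$-stable estimator is $(1+L)$-accurate. Hence, under the hypotheses of Theorem 1 with $A=1+L$, there is a design on which it needs more than $2^{-9-8r}k^2\log p/\log(1+L)$ features.*

*ii) If $L\ge(Ck\log(ep/k))^2$, then every design has an $L$-stable estimator that uses at most $Ck^2\big(1+\log(ep/k)/\log L\big)$ features.*

**Relation to neural networks.** The result of [3] was motivated by networks with one hidden layer. On a finite dataset, Theorem 2 shows that polynomial overparameterization restores continuity. Here a threshold network of width $s$ is a linear combination of $s$ indicator functions of halfspaces.

**Corollary 2.** *Fix $m$ inputs in $\mathbb R^q$ and $A>1$. There is a map from label vectors to threshold networks of width at most $Ck^2(1+q\log(2m)/\log A)$ with two properties. The network depends continuously on the labels, in the supremum norm on $\mathbb R^q$. Its Euclidean training error is at most $A$ times that of the best network of width $k$.*

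Our lower bound uses a special design, so it does not show that this width is necessary for networks.

---

# Supplementary Material

## A Proofs

We use the following classical results.

- **Borsuk–Ulam.** A continuous map from the unit sphere of $\mathbb R^N$ to $\mathbb R^j$, with $j<N$, takes the same value at some pair of antipodal points.
- **Covering a ball** [16]. For $0<\rho<1$, the unit ball of $\mathbb R^b$ is covered by at most $Cb^{5/2}\rho^{-b}$ balls of radius $\rho$.
- **The $M^*$ bound** [17, Section 9.4]. Let $P$ be the convex hull of a symmetric set of $N$ unit vectors. For every $K\ge1$, there is a subspace of codimension at most $K$ in which every point of $P$ has norm at most $C\sqrt{(\log N)/K}$.
- **Kirszbraun.** A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant.
- **Triangulation.** The boundary of a convex polytope can be triangulated without new vertices.

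### A.1 The lower bound

**Proof of Lemma 1.** Choose all the values $h_j(z)$ independently and uniformly. Given a set $\mathcal L$ of symbols, call $j$ *private* for $z\in\mathcal L$ if no other symbol of $\mathcal L$ has the same $h_j$-value. It suffices that every nonempty $\mathcal L$ of size at most $\sqrt Q/32$ has a symbol with $4d$ private indices. We can then put that symbol first, remove it, and repeat.

Suppose that a set $\mathcal L$ of size $N$ has no such symbol. Let $P_j$ count the symbols for which $j$ is private. Then $\sum_jP_j<4dN$ and $|h_j(\mathcal L)|\le(N+P_j)/2$, so $\sum_j|h_j(\mathcal L)|<6dN$.

Reveal the $8dN$ values $h_j(z)$, $z\in\mathcal L$, one at a time. At least $2dN$ of them must repeat an earlier value of the same $h_j$. Each value does so with conditional probability at most $N/Q$. A union bound over $\mathcal L$ and the positions of the repeats gives probability at most

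$$
Q^{dN}\,2^{8dN}(N/Q)^{2dN}=(256N^2/Q)^{dN}\le4^{-N}.
$$

The sum over $N\ge1$ is less than $1$, so the maps exist. ∎

**Proof of Lemma 2.** For $J\in[t]^i$, let $W_J$ be the restriction of $V_U$ to the blocks of layer $i$ with prefix $(j_1,\dots,j_i)=J$. We claim that, for $i<\ell$,

$$
\sum_{j=1}^t\dim W_{(J,j)}\ge4d\,\dim W_J.\tag{3}
$$

Order the features of $U$ in these blocks one block after another, using the order of Lemma 1 within each block. By Gaussian elimination, $W_J$ has a basis whose first nonzero coordinates, the *pivots*, are distinct. Call a basis vector with pivot $(\alpha,z)$ *good for $j$* if $h_j(z)\ne h_j(z')$ for every later feature $(\alpha,z')\in U$. Each basis vector is good for at least $4d$ indices.

Define a linear map $H_j$ on $W_J$ by

$$
(H_jw)_{\alpha,v}=\sum_{z:\ h_j(z)=v}w_{\alpha,z}.
$$

Every block with prefix $J$ is a parent of a block with prefix $(J,j)$. By (1), the space $H_jW_J$ is therefore a linear image of $W_{(J,j)}$.

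Let $w$ be a nontrivial combination of basis vectors that are good for $j$, and let $(\alpha,z)$ be the earliest pivot involved. Then $w_{\alpha,z}\ne0$, and all earlier coordinates of $w$ vanish. The later features of $U$ in block $\alpha$ have different $h_j$-values, so

$$
(H_jw)_{\alpha,h_j(z)}=w_{\alpha,z}\ne0.
$$

Hence $\dim W_{(J,j)}$ is at least the number of basis vectors that are good for $j$. Summing over $j$ proves (3).

In layer $\ell$, each prefix is a single block, and $\dim W_J$ is at most the number of features of $U$ in that block. Iterating (3) gives

$$
|U|\ge\sum_{J\in[t]^\ell}\dim W_J\ge(4d)^\ell\dim W_\emptyset\ge n\dim W_\emptyset,
$$

where $W_\emptyset$ is the restriction to layer $0$. ∎

**Proof of Theorem 1.** *Parameters.* If $k\ge2\cdot8^r$, take $\ell=r$ and $d=\lfloor(k/2)^{1/r}/8\rfloor$. Otherwise, take $\ell=0$ and $d=1$, which gives a single block. In both cases there are at most $k$ blocks, $d\le k^{1/r}$, and $n\ge k/(2\cdot16^r)$. Set

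$$
Q=\lfloor(p/k)^{1/d}\rfloor,\qquad b=\left\lfloor\frac{\log p}{16\log A}\right\rfloor,\qquad\rho=A^{-4}.
$$

The construction has at most $p$ features. Padding it with zero columns changes neither $\Sigma_k$ nor the available fits.

We have $\Delta\ge16k^2$, and (2) gives $p\ge\Delta^{Cd}$. Taking $C$ large, we obtain

$$
Q\ge p^{1/(2d)},\qquad\sqrt Q/32\ge\Delta\ge s,\qquad|\mathcal Z|\ge\sqrt p.
$$

Since $A\le p^{1/16}$, we also have $b\ge\log p/(32\log A)$. Therefore,

$$
s\le2^{-9-8r}\Delta\le bn^2/4.\tag{4}
$$

*The design.* The unit ball of $\mathbb R^b$ is covered by $O(b^{5/2}A^{4b})=O(\Delta^{5/2}p^{1/4})$ balls of radius $\rho$. By (2), this number is at most $\sqrt p-1$. We can thus choose vectors $c_z\in\mathbb R^b$, $z\in\mathcal Z$, that include all the centers and the origin.

Number the blocks of layer $0$ by $1,\dots,n$, and define

$$
Y\beta=\Big(\sum_z\beta_{a,z}c_z\Big)_{a\in[n]}\in(\mathbb R^b)^n.
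$$

Write the equations (1) as $T\beta=0$. Our design is

$$
X=\begin{bmatrix}Y\\ \lambda T\end{bmatrix},
$$

where $\lambda>0$ is chosen next.

Let $j=\lfloor s/n\rfloor$. By Lemma 2, $\dim Y(V_U)\le j$ whenever $|U|\le s$. A generic linear map $\Lambda:\mathbb R^{bn}\to\mathbb R^{2j}$ is injective on each of the finitely many spaces $Y(V_U)+Y(V_{U'})$. We claim that there is a constant $\kappa$ such that all $s$-sparse $\beta,\beta'$ satisfy

$$
|Y(\beta-\beta')|\le\kappa\Big(|\Lambda Y(\beta-\beta')|+|T\beta|+|T\beta'|\Big).\tag{5}
$$

For fixed supports, the left side and the bracket are seminorms on a finite-dimensional space. By the choice of $\Lambda$, the left side vanishes whenever the bracket does. This gives (5) for each pair of supports, and we take the largest constant. Since $\kappa$ does not depend on $\lambda$, we can choose $\lambda$ with $1+\kappa/\lambda\le\sqrt A$.

*A sphere of responses.* Let $\mathbb S$ be the unit sphere in the space of $\mathbb R^b$-valued polynomials in one variable of degree at most $\lfloor n/2\rfloor$. This space has dimension greater than $bn/2$, and $bn/2\ge2j$ by (4).

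Each $\pi\in\mathbb S$ is nonzero on at least $\lceil n/2\rceil$ of the points $1,\dots,n$. By compactness, there is $\mu>0$ such that every $\pi\in\mathbb S$ satisfies $|\pi(a)|\ge\mu$ on at least $\lceil n/2\rceil$ of them. Put

$$
y_a(\pi)=\frac{\pi(a)}{\max\{\mu,|\pi(a)|\}},\qquad y(\pi)=(y_1(\pi),\dots,y_n(\pi),0),
$$

where the final zero fills the rows of $T$. The map $\pi\mapsto y(\pi)$ is continuous and odd. All the $y_a(\pi)$ lie in the unit ball, and at least half have norm $1$.

Take the codeword whose symbol in block $a$ has $c_z$ nearest to $y_a(\pi)$. It is $k$-sparse and satisfies $T\beta=0$, so

$$
\sigma_k(y(\pi))^2\le\sum_a\min\{\rho^2,|y_a(\pi)|^2\}\le\rho\,|y(\pi)|^2.\tag{6}
$$

For the last inequality, note that $\min\{\rho^2,x^2\}-\rho x^2$ is at most $\rho^2(1-\rho)$ on $[0,1]$ and equals $-\rho(1-\rho)$ at $x=1$.

*Two opposite responses.* Fix $R>0$. The map $\pi\mapsto\Lambda Y\beta(Ry(\pi))$ is continuous, because $Y\beta$ consists of coordinates of the fit. By Borsuk–Ulam, there is $y=Ry(\pi)$ such that the vectors $\beta_\pm=\beta(\pm y)$ satisfy $\Lambda Y\beta_+=\Lambda Y\beta_-$.

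Let $E_\pm=|\pm y-X\beta_\pm|$. Then $|T\beta_\pm|\le E_\pm/\lambda$. The triangle inequality on the rows of $Y$, together with (5), gives

$$
2|y|\le E_++E_-+|Y(\beta_+-\beta_-)|\le\sqrt A\,(E_++E_-).
$$

Thus one of the two errors is at least $A^{-1/2}|y|$. On the other hand, (6) and homogeneity give $A\sigma_k(\pm y)\le A^{-1}|y|$. Since $|y|\ge R\sqrt{n/2}$, the difference tends to infinity with $R$. ∎

### A.2 The upper bound

We may assume that $X\ne0$. Let $H$ be the column space of $X$, and put $w=k\log(ep/k)\ge k$. The set $\Sigma_{2k}$, read as $\Sigma_p$ if $2k>p$, is a union of at most $e^{2w}$ subspaces of dimension at most $2k$. Take a symmetric $\tfrac12$-net of the unit sphere of each subspace, with at most $2\cdot5^{2k}$ points. The union $\mathcal N$ of these nets has at most $e^{6w}$ points.

Let $\|\cdot\|_*$ be the norm on $H$ whose unit ball is the convex hull of $\mathcal N$. The convex hull of a $\tfrac12$-net contains the ball of radius $\tfrac12$, so

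$$
|x|\le\|x\|_*\ \text{ on }H,\qquad\|x\|_*\le2|x|\ \text{ on }\Sigma_{2k}.\tag{7}
$$

We write $\sigma_*(u)=\min_{f\in\Sigma_k}\|u-f\|_*$. We begin with the first stage of the estimator.

**Lemma 3.** *There is a continuous map $u:\mathbb R^m\to H$ such that*

$$
|y-u(y)|^2+\tfrac1{16}\sigma_*(u(y))^2\le\sigma_k(y)^2.
$$

**Proof of Lemma 3.** Let $\Psi(u)$ be the infimum of $\mathbb E|f|^2$ over finitely supported random vectors $f\in\Sigma_k$ with mean $u$. This function is convex and finite on $H$. It satisfies $\Psi(u)\ge|u|^2$, with equality on $\Sigma_k$. Let $u(y)$ minimize

$$
|y-u|^2+\tfrac12\big(\Psi(u)-|u|^2\big)=|y|^2-2\langle y,u\rangle+\tfrac12|u|^2+\tfrac12\Psi(u)
$$

over $H$. The objective is $1$-strongly convex, so $u(y)$ is unique and $2$-Lipschitz. Comparing with a nearest point of $\Sigma_k$ shows that the minimum is at most $\sigma_k(y)^2$.

If $f,f'\in\Sigma_k$ are independent copies with mean $u$, then Jensen's inequality and (7) give

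$$
\sigma_*(u)^2\le\big(\mathbb E\|f-f'\|_*\big)^2\le4\,\mathbb E|f-f'|^2=8\big(\mathbb E|f|^2-|u|^2\big).
$$

Hence $\sigma_*(u)^2\le8(\Psi(u)-|u|^2)$, and the lemma follows. ∎

The second stage works in a low-dimensional projection.

**Lemma 4.** *For every integer $K\ge4k$, there are a linear map $\Gamma:H\to\mathbb R^K$ and a number $1\le D\le Ce^{5w/K}$ such that $|\Gamma x|\le\|x\|_*$ on $H$ and $\|x\|_*\le D|\Gamma x|$ on $\Sigma_{2k}$.*

**Proof of Lemma 4.** Let $G$ have $K$ rows and independent $N(0,1/K)$ entries, and put $R=1+4\sqrt{w/K}$. By Gaussian concentration, $|Ga|\le R$ for all $a\in\mathcal N$, except with probability at most $e^{6w}e^{-8w}<1/4$. On this event, $|Gx|\le R\|x\|_*$ on $H$, and $|Gx|\le2R|x|$ on $\Sigma_{2k}$.

Let $\eta=e^{-4w/K}/(384R)$. Take an $\eta/(2R)$-net of the unit sphere in each subspace of $\Sigma_{2k}$. Together these nets have at most $e^{2w}(6R/\eta)^{K/2}$ points. For a unit vector $x$, the chi-squared lower tail gives $\mathbb P(|Gx|\le2\eta)\le(4\eta)^K$. Hence all net points satisfy $|Gx|>2\eta$, except with probability at most

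$$
e^{2w}(96R\eta)^{K/2}=2^{-K}<1/4.
$$

When both events hold, $|Gx|\ge\eta|x|$ on $\Sigma_{2k}$. We take $\Gamma=G/R$ and $D=2R/\eta$. ∎

In particular, $\Gamma$ is injective on $\Sigma_k$. Let $Z=\Gamma\Sigma_k$, and let $\delta(v)$ be the Euclidean distance from $v\in\mathbb R^K$ to $Z$. A point of $\Sigma_k$ can have several sparse representations, so we next choose coefficients continuously along $Z$.

**Lemma 5.** *There is a Lipschitz map $B:\mathbb R^K\to\mathbb R^p$ with $k^2$-sparse values such that $g=XB$ takes values in $\Sigma_k$ and $g(\Gamma f)=f$ for all $f\in\Sigma_k$.*

**Proof of Lemma 5.** The set $Z$ is the union of the spaces $\Gamma E$, where $E$ is spanned by $k$ columns. Choose finitely many hyperplanes through the origin, including the coordinate hyperplanes, so that each $\Gamma E$ is an intersection of some of them. They divide $\mathbb R^K$ into pointed polyhedral cones. If the relative interior of a face meets $\Gamma E$, then the whole face lies in $\Gamma E$.

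Choose a point $v_P$ in the relative interior of each nonzero face $P$. Each chain of faces $P_1\subsetneq\dots\subsetneq P_j$ gives a simplicial cone spanned by $v_{P_1},\dots,v_{P_j}$. These cones form the barycentric subdivision of the original ones.

If $P\subset Z$, let $B(v_P)$ be a $k$-sparse vector with $\Gamma XB(v_P)=v_P$. Otherwise, let $B(v_P)=0$. Extend $B$ linearly on each simplicial cone. The result is continuous with finitely many linear pieces, so it is Lipschitz.

In any chain, the faces contained in $Z$ form an initial segment and lie in one space $\Gamma E$. There are at most $k$ of them, so $B$ is $k^2$-sparse. By injectivity of $\Gamma$ on $\Sigma_k$, their points $XB(v_P)$ all lie in $E$. Hence $g$ takes values in $\Sigma_k$.

Finally, let $v\in Z$ be nonzero, and take the chain whose cone has $v$ in its relative interior. Then $v$ lies in the relative interior of the largest face of the chain, so every face of the chain lies in $Z$. It follows that $\Gamma g(v)=v$, and injectivity completes the proof. ∎

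We now define the weights of the ensemble. The standard triangulation of $\mathbb Z^K$ divides each cube according to the order of the fractional parts of the coordinates. The barycentric weights of a point are the $K+1$ gaps between $0$, the sorted fractional parts, and $1$.

Fix $0<\tau\le1$. For $v\notin Z$, give each integer $i$ the weight

$$
\max\left\{0,\ 1-\left|i-\log_2\frac{\tau\delta(v)}{2\sqrt K}\right|\right\}.
$$

Distribute this weight over the points $x\in2^i\mathbb Z^K$ according to the barycentric weights of $v$ in that lattice. Let $\theta_x(v)$ be the total weight of $x$. These functions form a continuous, locally finite partition of unity on $\mathbb R^K\setminus Z$. At most $2(K+1)$ of them are nonzero at $v$, and $\theta_x(v)>0$ implies $|x-v|\le\tau\delta(v)$.

For each $x\in\mathbb R^K$, fix $f_x\in\Sigma_k$ with $|x-\Gamma f_x|=\delta(x)$. If $\theta_x(v)>0$, then $\delta(x)\le2\delta(v)$ and $|\Gamma f_x-v|\le3\delta(v)$. Lemma 4 then gives

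$$
\|f_x-f\|_*\le4D\,|v-\Gamma f|\qquad\text{for every }f\in\Sigma_k.\tag{8}
$$

Define $F(v)=\sum_x\theta_x(v)f_x$ off $Z$, and $F(\Gamma f)=f$ on $Z$. By (8) and Lemma 4,

$$
\|F(v)-f\|_*\le4D\,|v-\Gamma f|\qquad\text{for all }v\in\mathbb R^K,\ f\in\Sigma_k.\tag{9}
$$

**Lemma 6.** *There is a continuous map $\beta_1:\mathbb R^K\to\mathbb R^p$ with $(k^2+4k(K+1))$-sparse values such that $\|u-X\beta_1(\Gamma u)\|_*\le6D\,\sigma_*(u)$ for all $u\in H$.*

**Proof of Lemma 6.** Let $L_g\ge1$ bound the Lipschitz constant of $g$ into $(H,\|\cdot\|_*)$, and take $\tau=1/L_g$. Each vector $f_x-g(x)$ lies in $\Sigma_{2k}$. Since there are finitely many supports, we can choose $2k$-sparse vectors $b_x$ with

$$
Xb_x=f_x-g(x),\qquad|b_x|\le C_X|f_x-g(x)|,
$$

where $C_X$ does not depend on $x$. Since $f_x=g(\Gamma f_x)$, we have $|b_x|\le C_XL_g\delta(x)$.

Set $\beta_1(v)=B(v)+\sum_x\theta_x(v)b_x$ off $Z$, and $\beta_1(v)=B(v)$ on $Z$. The sum has norm at most $2C_XL_g\delta(v)$, so $\beta_1$ is continuous everywhere. It has the stated sparsity. Moreover, off $Z$,

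$$
\|X\beta_1(v)-F(v)\|_*=\Big\|\sum_x\theta_x(v)\big(g(v)-g(x)\big)\Big\|_*\le\delta(v),
$$

and $X\beta_1=F$ on $Z$.

Now let $v=\Gamma u$, and let $f\in\Sigma_k$ attain $\sigma_*(u)$. Then $\delta(v)\le|v-\Gamma f|\le\sigma_*(u)$. By (9) and the triangle inequality, $\|u-X\beta_1(v)\|_*\le(4D+2)\sigma_*(u)$. ∎

The third stage turns a bound in $\|\cdot\|_*$ into a much smaller Euclidean error.

**Lemma 7.** *For $0<\varepsilon\le1$, there is a continuous map $\beta_2:H\to\mathbb R^p$ with $(Ckw/\varepsilon^2)$-sparse values such that $|x-X\beta_2(x)|\le\varepsilon\|x\|_*$ for all $x\in H$.*

**Proof of Lemma 7.** By the $M^*$ bound, there is a linear surjection $\Gamma':H\to\mathbb R^{K'}$ with $K'\le Cw/\varepsilon^2$ such that $|x|\le\frac\varepsilon2\|x\|_*$ on its kernel. The polytope $\Gamma'(\operatorname{conv}\mathcal N)$ has the origin in its interior. Triangulate its boundary without new vertices. Write each vertex as $\Gamma'a$ for one $a\in\mathcal N$, and write $a=Xb_a$ with $b_a$ being $2k$-sparse.

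Taking cones over this triangulation expresses $\Gamma'x$ as $\sum_ac_a(x)\Gamma'a$. The coefficients are nonnegative and continuous, and at most $K'$ are nonzero. Their sum is the gauge of the polytope at $\Gamma'x$, which is at most $\|x\|_*$.

Set $\beta_2(x)=\sum_ac_a(x)b_a$. The vector $x-X\beta_2(x)$ lies in the kernel of $\Gamma'$ and has $\|\cdot\|_*$-norm at most $2\|x\|_*$, which gives the result. ∎

**Proof of Theorem 2.** Write $u=u(y)$, and let $A_0$ be a large absolute constant.

First suppose that $A\ge A_0$. Take $K=4k+\lceil10w/\log A\rceil$, so that $D\le C\sqrt A$, and set $\beta(y)=\beta_1(\Gamma u)$. Lemmas 3 and 6 give

$$
|y-X\beta(y)|\le|y-u|+6D\sigma_*(u)\le(1+24D)\sigma_k(y)\le A\sigma_k(y).
$$

The sparsity is $O(k^2+kw/\log A)$.

Next suppose that $1<A<A_0$. Take $K=4k+\lceil w\rceil$, so that $D\le C$, and set

$$
\beta(y)=\beta_1(\Gamma u)+\beta_2\big(u-X\beta_1(\Gamma u)\big).
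$$

Lemmas 3, 6 and 7 and the Cauchy–Schwarz inequality give

$$
|y-X\beta(y)|\le|y-u|+6D\varepsilon\,\sigma_*(u)\le\sqrt{1+(24D\varepsilon)^2}\ \sigma_k(y).
$$

We choose $\varepsilon^2=\min\{1,(A^2-1)/(24D)^2\}$, which is at least $c\log A$. The estimator is then $A$-accurate, and its sparsity is $O(kw/\log A)$. In both cases it is continuous. ∎

### A.3 Consequences

**Proof of Corollary 1.** The upper bounds follow from Theorem 2, since $\log p/\log A\ge16$. For the lower bounds, the assumption on $A$ gives $\Delta\le2k^2\log^2p$.

For i), take $r=\lceil2\gamma\rceil$. Then $k^{1/r}\le\sqrt{\log p}$ and $\log\Delta=O_\gamma(\log\log p)$, so (2) holds for large $p$.

For ii), take $r=\max\{1,\lceil\varepsilon\log_2k/8\rceil\}$. Then $k^{1/r}\le2^{8/\varepsilon}$, so (2) holds when $p\ge(2k)^{C_\varepsilon}$ with $C_\varepsilon$ large. Since $2^{8r}\le256k^\varepsilon$, Theorem 1 gives the result. ∎

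**Proof of Theorem 3.** For i), let $f\in\Sigma_k$ be nearest to $y$. Since $X\beta(f)=f$, we have $|y-X\beta(y)|\le(1+L)|y-f|$.

For ii), construct $F$ with $\tau=1$. We first show that $F$ is $CKD$-Lipschitz. Fix $v\notin Z$, and let $v'$ be close to $v$.

The barycentric weights in $2^i\mathbb Z^K$ change in total by at most $2\sqrt K|v-v'|/2^i$, and every lattice in use has $2^i\ge c\,\delta(v)/\sqrt K$. The weights of the integers $i$ change in total by at most $C|v-v'|/\delta(v)$. Hence

$$
\sum_x|\theta_x(v)-\theta_x(v')|\le CK|v-v'|/\delta(v).
$$

By (8), every $f_x$ used at $v$ or $v'$ is within $8D\delta(v)$ of $f_v$. Since both sets of weights sum to $1$, we obtain $|F(v)-F(v')|\le CKD|v-v'|$. This proves the Lipschitz bound along any segment that avoids $Z$. If a segment meets $Z$ at $\Gamma f$, we instead apply (9) at both endpoints.

By (7) and Lemma 4, $\Gamma$ is $2$-Lipschitz on $\Sigma_k$. Kirszbraun's theorem extends it to a $2$-Lipschitz map $\widetilde\Gamma:\mathbb R^m\to\mathbb R^K$. The map $F\circ\widetilde\Gamma$ fixes $\Sigma_k$ and is $CKD$-Lipschitz. Each of its values is a combination of at most $2k(K+1)$ columns, so it is the fit of an estimator with that sparsity.

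Take $K=4k+\lceil20w/\log L\rceil$. Then $K=O(w)$ and $D=O(L^{1/4})$, so the Lipschitz constant is at most $L$ when $L\ge(Cw)^2$. ∎

**Proof of Corollary 2.** By Sauer's lemma, halfspaces produce $p\le(m+1)^{q+1}$ distinct patterns on the inputs. Fix one halfspace for each pattern, and let the patterns be the columns of $X$. Theorem 2, applied with $\min\{k,p\}$ in place of $k$, gives output weights with the stated sparsity and accuracy. These weights are continuous in the labels, and the fixed indicator functions are bounded by $1$. Hence the network depends continuously on the labels in the supremum norm. ∎
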